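# A Short Proof of Semiglobal Practical Stability under Approximate Predictor Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictor feedback compensates an input delay by evaluating a nominal controller at the future state, which for a nonlinear plant can usually only be approximated. Bhan, Qin, Krstic and Shi proved that closed-loop solutions obey a semiglobal practical stability estimate when the approximation, for instance a neural operator, has a small uniform error on a bounded region. In their setting the delay is constant and known, and the plant is locally Lipschitz and strongly forward complete. The nominal feedback is continuous, vanishes at the origin, and gives input-to-state stability with respect to actuator errors. We prove their theorem in about a page, directly from the inequalities that define these assumptions. The proof uses no transport PDE, backstepping transformation, converse Lyapunov theorem or small-gain theorem. It gives explicit comparison functions and verifies that solutions respect the bounds of the training region. Like the original, the result is an estimate on closed-loop solutions and does not assert that they exist for every black-box predictor.

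## 1. Introduction

Commands sent to a remote robot or over a network take effect only after a delay. A classical remedy is to act on the state that the plant will have when the command arrives (Smith, 1957; Artstein, 1982). Krstic (2010) established this design for forward complete nonlinear plants. Their predictors seldom have a closed form, so implementations rely on approximation (Karafyllis, 2011; Karafyllis and Krstic, 2017).

Bhan et al. (2025a) proposed learning the predictor with a neural operator. Their main result, Theorem 8, gives semiglobal practical stability under Assumptions 1–5 below, using only a uniform bound on the prediction error. It has since been extended to unknown delays (Bhan et al., 2025b), distinct input delays (Bajraktari et al., 2025) and sampled measurements (Bhan et al., 2026). The original proof models the delay by a transport PDE and applies infinite-dimensional backstepping. The 2026 proof follows the same route and imports the PDE estimate from the original.

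In this work, we give a direct proof of that theorem. The exact prediction $P(t)=X(t+D)$ solves the delay-free closed-loop equation, with the approximation error entering as an actuator disturbance. One application of input-to-state stability (ISS) bounds $P$. This also bounds the plant state, which is a past value of $P$, and the control, which is the nominal feedback evaluated near $P$. A first-exit argument justifies the use of the error bound. The only outside facts needed are Gronwall's inequality and the basic existence, uniqueness and continuation theory of ODEs.

The time shift is an old idea. It underlies Artstein's reduction and is also used in safety-critical control (Kiss et al., 2026). Two earlier arguments are closest to ours.

- Karafyllis (2011) inserts the predictor mismatch into a trajectory ISS estimate and closes the loop with a vector small-gain theorem. He obtains global stability, assuming linear gains, growth conditions and an error that vanishes at the origin.
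- Findeisen et al. (2011) treat prediction errors as measurement errors of a delay-free discrete-time system. They assume ISS with respect to measurement errors, which the present hypotheses do not imply (Section 4).

Neither result covers the theorem considered here. The first-exit argument is standard, and Bhan et al. (2026) invoke one without details. Our contribution is to show that these elementary ideas suffice for the whole theorem once ISS is applied to $P$ instead of $X$.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $t^+=\max\{t,0\}$. The input history $T_D(t)U$ is the function $\theta\mapsto U(t+\theta)$ on $[-D,0]$, and $\|\cdot\|$ is the supremum norm on that interval. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. In particular, a $\mathcal{KL}$ function is nonincreasing and tends to zero in its second argument. The size of the full state is

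$$N(t):=|X(t)|+\sup_{t-D\le\theta\le t}|U(\theta)|.$$

## 2. Technical Background and Preliminaries

The plant has state $X\in\mathbb R^n$, input $U\in\mathbb R^m$ and a known constant delay $D\ge0$:

$$\dot X(t)=f(X(t),U(t-D)).\tag{1}$$

We use the four assumptions of Bhan et al. (2025a), with their definitions written out.

**Assumption 1** (Strong forward completeness). We have $f(0,0)=0$, and there are a smooth function $R$ and $a_1,a_2,a_3\in\mathcal K_\infty$ such that, for all $x$ and $u$,

$$a_1(|x|)\le R(x)\le a_2(|x|),\qquad \nabla R(x)\cdot f(x,u)\le R(x)+a_3(|u|).\tag{2}$$

**Assumption 2** (Nominal feedback). The map $\kappa:\mathbb R^n\to\mathbb R^m$ is continuous, $\kappa(0)=0$, and the origin of $\dot Z=f(Z,\kappa(Z))$ is globally asymptotically stable.

**Assumption 3** (ISS). There are $\beta\in\mathcal{KL}$ and $\sigma\in\mathcal K$ such that, for every bounded continuous input $\omega$, the solutions of $\dot Z=f(Z,\kappa(Z)+\omega)$ satisfy

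$$|Z(t)|\le\beta(|Z(0)|,t)+\sigma\Big(\sup_{0\le s\le t}|\omega(s)|\Big).\tag{3}$$

**Assumption 4** (Lipschitz dynamics). The map $f$ is Lipschitz on compact sets.

Setting $t=0$ and $\omega=0$ in (3) shows that $\beta(s,0)\ge s$.

Continuity of $\kappa$ and $\kappa(0)=0$ are tacit in the original statement, and both are used in its proof. The last step of that proof invokes continuity. The first norm estimate in step 5 below, evaluated at zero state and zero input, forces $\kappa(0)=0$.

### 2.1. The backstepping analysis of predictor feedback

For comparison, we recall the steps in Appendix B of Bhan et al. (2025a). None of them is used below.

1. The input history is written as the state $u$ of a transport PDE. A backstepping transformation maps it to a target state $w$ with a perturbed boundary condition (their Lemma 6).
2. The supremum norm of $w$ is estimated through weighted $L^p$ Lyapunov functionals and the limit $p\to\infty$ (their Lemma 7).
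3. Assumption 3 is converted into an ISS Lyapunov function, which requires the converse theorem of Sontag and Wang (1995).
4. A comparison argument (Krstic et al., 1995, Lemma C.4) converts the Lyapunov inequality back into a trajectory estimate.
5. Two norm estimates (Krstic, 2010, Lemmas 8 and 9) bound $(X,w)$ in terms of $(X,u)$ and conversely.

### 2.2. Neural operators

Neural operators can approximate continuous maps between function spaces uniformly on compact sets (Lanthaler et al., 2024). Bhan et al. (2025a, Theorem 5) apply this fact to the predictor. Their stability theorem then takes the resulting error bound as a hypothesis, which we record as Assumption 5. The network architecture plays no further role.

## 3. Stability under Approximate Predictor Feedback

Section 3.1 specifies the closed loop, Section 3.2 states the one lemma we need, and Section 3.3 gives the theorem. Appendix A contains the complete proofs.

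### 3.1. The predictor operator and its approximation

**Definition 1** (Predictor operator). For $x\in\mathbb R^n$ and a bounded measurable $v:[-D,0]\to\mathbb R^m$, let $\mathcal P(x,v)$ be the solution on $[-D,0]$ of $\dot p=f(p,v)$ with $p(-D)=x$.

Let $\hat{\mathcal P}$ be an approximation of $\mathcal P$, defined on some set $K$ of pairs $(x,v)$. Fix training bounds $\overline{\mathcal X},\overline{\mathcal U}>0$ and an accuracy $\epsilon\ge0$, and put $\overline{\mathcal B}:=\min\{\overline{\mathcal X},\overline{\mathcal U}\}$.

**Assumption 5** (Accuracy on the training region). For all $(x,v)\in K$ with $|x|<\overline{\mathcal X}$ and $\|v\|<\overline{\mathcal U}$,

$$|\hat{\mathcal P}(x,v)(0)-\mathcal P(x,v)(0)|\le\epsilon.$$

The set $K$ may be the compact set from the approximation theorem. It may also be the whole space, in which case $\hat{\mathcal P}$ is arbitrary outside the training bounds. The controller is

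$$U(t)=\kappa(\hat P(t)),\qquad \hat P(t):=\hat{\mathcal P}(X(t),T_D(t)U)(0).\tag{4}$$

**Definition 2** (Closed-loop solution). Let $0<t_f\le\infty$. A closed-loop solution on $[0,t_f)$ is a pair $(X,U)$ with the following properties:

- $U$ is bounded and measurable on $[-D,0)$ and continuous on $[0,t_f)$;
- $X$ is locally absolutely continuous and solves (1) almost everywhere;
- $(X(t),T_D(t)U)\in K$ and (4) holds for every $t\in[0,t_f)$.

This class contains the solutions with $C^1$ histories considered by Bhan et al. (2025a). It also allows $U$ to jump when the controller is switched on.

### 3.2. Delay-free dynamics of the exact prediction

Along a closed-loop solution, define $P$ by

$$\dot P(\theta)=f(P(\theta),U(\theta)),\qquad P(-D)=X(0).\tag{5}$$

The controller never computes this signal. We use it only in the analysis. Set

$$\rho(s):=a_1^{-1}\big(e^{D}(a_2(s)+a_3(s))\big).$$

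Then $\rho\in\mathcal K_\infty$, and $\rho(s)\ge s$ because $a_1\le a_2$.

**Lemma 3.** *Under Assumptions 1 and 4, the operator $\mathcal P$ is well defined and $P$ exists on $[-D,t_f)$. For $0\le t<t_f$,*

$$X(t)=P(t-D),\qquad \mathcal P(X(t),T_D(t)U)(0)=P(t).\tag{6}$$

*If $|X(t)|\le s$ and $\|T_D(t)U\|\le s$, then $|P|\le\rho(s)$ on $[t-D,t]$.*

### 3.3. Stability of the delay system

We measure the growth of $\kappa$ and its modulus of continuity by

$$k(s):=s+\max_{|p|\le s}|\kappa(p)|,\qquad \delta(s):=\max_{|p|\le\rho(\overline{\mathcal B}),\ |q|\le s}|\kappa(p+q)-\kappa(p)|.$$

Both functions are nondecreasing and vanish at zero. Both are continuous, since $\kappa$ is uniformly continuous on compact sets. Moreover, $k\in\mathcal K_\infty$ and $k(s)\ge s$. Define

$$\beta_2(r,t):=2k\big(2\beta(\rho(r),(t-D)^+)\big),\qquad \alpha_1(s):=2k\big(2\sigma(\delta(s))+2s\big),\tag{7}$$

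and $\bar\alpha_2(r):=\beta_2(r,0)$. Then $\beta_2\in\mathcal{KL}$. The functions $\alpha_1$ and $\bar\alpha_2$ are of class $\mathcal K_\infty$, with $\alpha_1(s)\ge4s$ and $\bar\alpha_2(r)\ge4r$. None of these functions depends on $\hat{\mathcal P}$ or $\epsilon$, and $\beta_2$ does not depend on $\overline{\mathcal B}$.

**Theorem 4.** *Let Assumptions 1–5 hold. Every closed-loop solution on $[0,t_f)$ for which*

$$\alpha_1(\epsilon)\le\overline{\mathcal B}\qquad\text{and}\qquad\bar\alpha_2(N(0))\le\overline{\mathcal B}\tag{8}$$

*satisfies*

$$N(t)\le\max\{\beta_2(N(0),t),\ \alpha_1(\epsilon)\},\qquad 0\le t<t_f.\tag{9}$$

*In particular, if*

$$\epsilon<\epsilon^*:=\alpha_1^{-1}(\overline{\mathcal B})\qquad\text{and}\qquad N(0)\le\Omega:=\bar\alpha_2^{-1}\big(\overline{\mathcal B}-\alpha_1(\epsilon)\big),\tag{10}$$

*then, for $0\le t<t_f$,*

$$|X(t)|+\sup_{t-D\le\theta\le t}|U(\theta)|\le\beta_2\Big(|X(0)|+\sup_{-D\le\theta\le0}|U(\theta)|,\ t\Big)+\alpha_1(\epsilon).\tag{11}$$

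With $t_f=\infty$, the second assertion is Theorem 8 of Bhan et al. (2025a). The first assertion is slightly sharper: a maximum replaces the sum, and the admissible initial radius does not shrink with $\epsilon$.

The original theorem takes the existence of closed-loop solutions for granted. We do not prove existence either, since (4) is an implicit equation for $U$ whose solvability depends on the particular $\hat{\mathcal P}$ and $K$. We do prove that a solution satisfying (8) can neither blow up nor reach the training bounds.

The estimate is semiglobal and practical in the usual sense. Given an initial radius $r_0>0$ and a target residual $\eta>0$, first choose $\overline{\mathcal B}\ge\bar\alpha_2(r_0)$. Then require an accuracy $\epsilon>0$ with $\alpha_1(\epsilon)\le\min\{\eta,\overline{\mathcal B}\}$. For the exact predictor, $\epsilon=0$ and $\overline{\mathcal B}$ is arbitrary, so (9) also recovers the global $\mathcal{KL}$ estimate of Krstic (2010).

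The steps of Section 2.1 become unnecessary for three reasons. First, the initial input history disturbs the equation for $X$, but it affects $P$ on $t\ge0$ only through $P(0)$ and the bounded prediction error. There is thus no decaying disturbance to track, which was the purpose of steps 1 and 2. Second, (3) is already a trajectory estimate, so the round trip in steps 3 and 4 is not needed. Third, $X$ and $U$ are bounded pointwise through $P$, so there is no transformation to invert as in step 5.

## 4. An Analytical Example

The original theorem chooses $\alpha_1$ and $\beta_2$ after $\overline{\mathcal B}$, and in (7) only $\alpha_1$ depends on it. The following example shows that this remaining dependence cannot be removed in general. It is an elementary instance of the known sensitivity of nonlinear feedback to measurement errors; see Freeman (1995) for a much stronger obstruction.

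Consider the scalar plant and feedback

$$\dot X(t)=-X(t)-X(t)^3+U(t-D),\qquad\kappa(x)=x^3.$$

Assumption 1 holds with $R(x)=x^2$ and $a_i(s)=s^2$. The disturbed nominal loop is $\dot Z=-Z+\omega$, so Assumptions 2–4 hold with $\beta(r,t)=re^{-t}$ and $\sigma(s)=s$. The ingredients of (7) are

$$\rho(s)=\sqrt2\,e^{D/2}s,\qquad k(s)=s+s^3,\qquad\delta(s)=(\rho(\overline{\mathcal B})+s)^3-\rho(\overline{\mathcal B})^3.$$

For $x\ge1$, let $\epsilon_x:=(x+x^3)^{1/3}-x$, so that $0<\epsilon_x<1/(3x)$. The biased predictor $\hat{\mathcal P}=\mathcal P+\epsilon_x$ satisfies Assumption 5 with $\epsilon=\epsilon_x$ for all training bounds. The constant pair $X\equiv x$, $U\equiv x+x^3$ is a closed-loop solution, because $P\equiv x$ and $\kappa(x+\epsilon_x)=x+x^3$.

Suppose that one pair $\alpha_1,\beta_2$ worked for every $\overline{\mathcal B}$. For large $\overline{\mathcal B}$, estimate (11) would apply to this solution. Letting $t\to\infty$ would give $x\le\alpha_1(1/(3x))$, which fails for large $x$.

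If $\kappa$ is globally Lipschitz with constant $L$, the obstruction disappears. The proof of Theorem 4 then works with $Ls$ in place of $\delta(s)$, and $\alpha_1$ no longer depends on $\overline{\mathcal B}$.

## 5. Conclusion and Future Work

Under its original hypotheses, the stability theorem of Bhan et al. (2025a) follows from a Gronwall bound over one delay interval, one application of ISS to the exact prediction, and a first-exit argument. The resulting comparison functions are explicit, and the transient bound is independent of the training region.

The argument uses a known constant delay through the identities (6). Whether the results for unknown delays admit equally short proofs is left for future work, as is well-posedness of (4) for specific network architectures.

## Appendix A. Proofs of the Results in Section 3

### A.1. Proof of Lemma 3

Suppose that $\dot p=f(p,v)$, with $|v|\le s$ throughout and $|p|\le s$ initially. By (2), the function $y:=R(p)+a_3(s)$ satisfies $\dot y\le y$ almost everywhere. After an elapsed time $\ell$, therefore,

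$$a_1(|p|)\le y\le e^{\ell}\big(a_2(s)+a_3(s)\big).$$

This excludes finite escape, so $\mathcal P$ and $P$ exist. They are unique by Assumption 4.

The functions $X$ and $P(\cdot-D)$ solve the same initial value problem, and hence coincide. The same then holds for $\mathcal P(X(t),T_D(t)U)$ and $P(t+\cdot)$ on $[-D,0]$. This proves (6). The last claim is the displayed bound with $\ell\le D$, started from $P(t-D)=X(t)$. ∎

### A.2. Proof of Theorem 4

Put

$$r:=N(0),\qquad b(\theta):=\beta(\rho(r),\theta^+),\qquad c:=\sigma(\delta(\epsilon))+\epsilon.$$

Let $\tau$ be the first time in $[0,t_f)$ at which $\max\{|X(t)|,|U(t)|\}\ge\overline{\mathcal B}$, and let $\tau=t_f$ if there is none. Since $4r\le\bar\alpha_2(r)\le\overline{\mathcal B}$, continuity gives $\tau>0$.

*Bounding the prediction.* For $0\le t<\tau$, both $|X(t)|$ and $\|T_D(t)U\|$ are less than $\overline{\mathcal B}$. Lemma 3 and Assumption 5 give $|P(t)|\le\rho(\overline{\mathcal B})$ and $|\hat P(t)-P(t)|\le\epsilon$. On $[0,\tau)$, equation (5) therefore reads

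$$\dot P=f(P,\kappa(P)+\omega),\qquad\omega:=U-\kappa(P)=\kappa(\hat P)-\kappa(P),$$

where $\omega$ is continuous and $|\omega|\le\delta(\epsilon)$. Lemma 3 also gives $|P(0)|\le\rho(r)$. By (3),

$$|P(t)|\le b(t)+\sigma(\delta(\epsilon)),\qquad\text{and hence}\qquad|\hat P(t)|\le b(t)+c,\qquad 0\le t<\tau.$$

*Bounding the state and the input.* Since $U=\kappa(\hat P)$, the definition of $k$ yields

$$\max\{|P(\theta)|,|U(\theta)|\}\le k(b(\theta)+c)\tag{12}$$

for $0\le\theta<\tau$. Inequality (12) also holds for $-D\le\theta<0$. Indeed, there $|U(\theta)|\le r$ and, by Lemma 3, $|P(\theta)|\le\rho(r)$, while $r\le\rho(r)\le b(\theta)$.

Now $X(t)=P(t-D)$, the function $b$ is nonincreasing, and $b+c\le\max\{2b,2c\}$. Thus (12), (7) and (8) give, for $0\le t<\tau$,

$$\max\{|X(t)|,\|T_D(t)U\|\}\le k\big(b(t-D)+c\big)\le\tfrac12\max\{\beta_2(r,t),\alpha_1(\epsilon)\}\le\tfrac12\overline{\mathcal B}.\tag{13}$$

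*Excluding an exit.* If $\tau<t_f$, then (13) and continuity give $\max\{|X(\tau)|,|U(\tau)|\}\le\overline{\mathcal B}/2$, contrary to the definition of $\tau$. Hence $\tau=t_f$, and adding the bounds on $|X(t)|$ and $\|T_D(t)U\|$ in (13) proves (9). Finally, (10) implies (8), and (9) implies (11). ∎
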